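# On the divergence of the BFGS method with unit steps in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that three variables suffice for the BFGS method to fail when all step sizes are one, all line searches are exact, the objective function is strictly convex along every search line and its level sets are compact. The constant in the first Wolfe condition can be any number in $(0,1)$. The objective function has a single critical point, and its Hessian is Hölder continuous with every exponent below one. If the step sizes are only required to be arbitrarily close to one and to tend to one, the function can be taken $C^\infty$. The same construction gives a $C^\infty$ example in three variables, with indefinite Hessians, for Newton's method with any constant step size. For $C^2$ functions with compact level sets and such line searches, three is the least possible dimension for both methods. For BFGS this lower bound is a theorem of Powell.

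**Mathematical subject classification:** 90C53, 90C30, 65K05.

**Key words:** line search methods, BFGS method, Newton's method, divergence.

## 1 Introduction

A line search method for minimizing $f:\mathbb R^n\to\mathbb R$ moves from $x_k$ to $x_{k+1}=x_k+s_k$ along a direction computed from the gradient $g_k=\nabla f(x_k)$. Newton's method takes $s_k=-\alpha_k\nabla^2f(x_k)^{-1}g_k$, where $\alpha_k>0$ is the step size. The BFGS method starts from a positive definite matrix $H_0$ and, with $y_k=g_{k+1}-g_k$, takes

$$s_k=-\alpha_kH_kg_k,\qquad H_{k+1}=\Big(I-\frac{s_ky_k^\top}{s_k^\top y_k}\Big)H_k\Big(I-\frac{y_ks_k^\top}{s_k^\top y_k}\Big)+\frac{s_ks_k^\top}{s_k^\top y_k}. \tag{1}$$

Implementations usually try $\alpha_k=1$ first and accept it if the Wolfe conditions hold [9]. We study runs in which nothing can be blamed on the line search.

**Definition 1.** *A sequence $\{x_k\}$ is $\sigma$-ideal for $f$, where $0<\sigma<1$, if for all $k\ge0$*

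$$s_k^\top\nabla^2f(x_k+ws_k)s_k>0\quad\text{for all }w\in\mathbb R, \tag{2}$$

$$f(x_{k+1})-f(x_k)\le\sigma g_k^\top s_k<0, \tag{3}$$

$$g_{k+1}^\top s_k=0. \tag{4}$$

Thus $x_{k+1}$ is the only local minimizer on the whole search line. Inequality (3) is the first Wolfe condition, and (4) implies the second one, weak or strong, for every value of its parameter.

Powell [10] proved that the BFGS method with Wolfe steps converges for convex $C^2$ functions with bounded level sets. Without convexity it can fail, as shown by Powell [11], Dai [1] and Mascarenhas [6]. The example in [6] has three variables and uses global minimizers along the search lines, but it is not convex along them.

In [7] Mascarenhas found ideal runs of the BFGS and Newton's methods that stay away from the critical points of a function with compact level sets. These examples have six variables, and that paper raises the question of a lower dimension for BFGS. Dai [2] then obtained unit steps with a polynomial in four variables, which is unbounded below. Mascarenhas [8] combined unit steps with compact level sets in nine variables. Recently Diao [3] reached every $\sigma<1$ in two variables, with first local minimizers and iterates that escape to infinity. The table lists what is claimed for the BFGS method in each case.

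| Example | $n$ | smoothness | convex on lines | compact level sets | $\alpha_k\equiv1$ | every $\sigma$ |
|---|---|---|---|---|---|---|
| [6] | 3 | $C^\infty$ | – | – | – | – |
| [7] | 6 | Lipschitz Hessian | yes | yes | – | – |
| [2] | 4 | polynomial | yes | – | yes | – |
| [8] | 9 | Lipschitz Hessian | yes | yes | yes | – |
| [3] | 2 | $C^\infty$ | – | – | – | yes |
| Theorem 1 | 3 | Hölder Hessian, all exponents $<1$ | yes | yes | yes | yes |
| Theorem 1 | 3 | $C^\infty$ | yes | yes | $\alpha_k\to1$ | yes |

Our objective functions belong to the following classes.

**Definition 2.** *$\mathcal F$ is the set of functions $f\in C^2(\mathbb R^3)$ such that*

*(a) $\nabla^2f$ is bounded, and there is $C$ with $\|\nabla^2f(x)-\nabla^2f(x')\|\le Cd\log^2(1/d)$ whenever $0<d=\|x-x'\|\le1/2$;*

*(b) outside some ball, the eigenvalues of $\nabla^2f$ are bounded below by a positive constant;*

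*(c) $f$ has exactly one critical point, and its Hessian is positive definite there.*

*$\mathcal F^\infty$ consists of the $C^\infty$ functions in $\mathcal F$ whose derivatives of each order $r\ge2$ are bounded.*

By (a) the Hessian is Hölder continuous with every exponent below one, and by (b) the level sets are compact. Our main result is the following.

**Theorem 1.** *For every $\sigma\in(0,1)$ there is $\delta>0$ with this property. For every sequence $\{\alpha_k\}\subset[1,1+\delta]$, and in particular for $\alpha_k\equiv1$, there are $f\in\mathcal F$ and $x_0\in\mathbb R^3$ such that the BFGS method with $H_0=I$ and step sizes $\alpha_k$ generates a $\sigma$-ideal sequence with $\inf_k\|\nabla f(x_k)\|>0$. If*

$$\lim_{k\to\infty}\frac{\log(\alpha_0\alpha_1\cdots\alpha_k)}{\log k}=\infty \tag{5}$$

*then $f$ can be chosen in $\mathcal F^\infty$.*

Condition (5) holds for $\alpha_k=1+\delta/\sqrt{k+1}$. It also holds if $\alpha_k=1+\delta$ when $k$ is a square and $\alpha_k=1$ otherwise. By Dixon's theorem [4], the DFP method and the rest of the convex Broyden class generate the same points when their line searches are exact, although with other step sizes.

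**Theorem 2.** *For every $\sigma\in(0,1)$ and $\alpha>0$ there are $f\in\mathcal F^\infty$ and $x_0\in\mathbb R^3$ such that Newton's method with constant step size $\alpha$ is well defined and generates a $\sigma$-ideal sequence with $\inf_k\|\nabla f(x_k)\|>0$.*

Neither theorem has an analogue in lower dimension. The BFGS half of the next statement is due to Powell [12], and the Newton half is elementary.

**Theorem 3.** *Let $n\le2$ and let $f\in C^2(\mathbb R^n)$ have compact level sets. If a $\sigma$-ideal sequence is generated by the BFGS method, or by Newton's method with constant step size, then $\liminf_k\|\nabla f(x_k)\|=0$.*

The main obstacle in Theorem 1 is that exact unit steps conserve $\det H_k$. Suppose that a run in $\mathbb R^3$ repeats itself after one coordinate and the function are both multiplied by $\lambda<1$, as in [6]. Then $\det H_k$ is divided by $\lambda$ at each repetition, so the step sizes cannot all be one.

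We therefore give up exact self-similarity. We start from a planar zigzag that the BFGS method climbs with unit steps, and compress its turns slowly, so that they accumulate on a segment. The component of the gradient normal to the plane stays at least one. The implicit function theorem corrects the errors caused by the compression and by the third coordinate, twelve steps at a time.

The plan of first finding iterates from the symmetries of the method and then interpolating a function is that of Mascarenhas [7]. We also borrow from [7] the convex interpolation on each line and the addition of convex terms to control the distant parts of the lines. Functions that are affine in the contracting coordinate appear in [1]. Slowly changing cycles and local corrections of gradients were used by Liu, Wang, Wen, Yuan and Zhang [5], in an example with Hölder Hessian for the DFP method with inexact searches.

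Section 2 introduces the zigzag and applies it to Newton's method. Section 3 states the interpolation theorem, and section 4 treats the Wolfe conditions and convexity. Section 5 describes the symmetries we use, and section 6 builds the BFGS example. The remaining proofs are in the appendix. No step depends on machine computation.

We stress one limitation. Our example with $\alpha_k\equiv1$ falls short of a Lipschitz Hessian by a logarithmic factor, and our $C^\infty$ examples need infinitely many step sizes slightly above one. We do not know whether three variables allow an ideal divergent BFGS run with both unit steps and a Lipschitz Hessian.

## 2 Newton's method

This section proves Theorem 2 from two results stated later. Newton's method has no memory, so the geometry can be seen here without the algebra of the BFGS update.

We write points of $\mathbb R^3$ as $x=(u,v,z)=(p,z)$. The zigzag has the steps $S_k$, gradients $G_k$ and numbers $t_k$ given by

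$$\begin{aligned}
S_0&=(1,\,3-2\sqrt3), & G_0&=-\tfrac{3+\sqrt3}{12}\,(3,\,1), & t_0&=1,\\
S_1&=(6-2\sqrt3)\,(1,\,1), & G_1&=-\tfrac16\,(3,\,3+2\sqrt3), & t_1&=4,\\
S_2&=(2,\,6), & G_2&=\tfrac{2+\sqrt3}{2}\,(1,\,-1), & t_2&=4+2\sqrt3.
\end{aligned}$$

We extend them to $k\in\mathbb Z$ by $S_{k+3}=RS_k$, $G_{k+3}=RG_k$ and $t_{k+3}=t_k$, where $R=\operatorname{diag}(-1,1)$. Substitution for $k=0,1,2$ shows that, for all $k$,

$$G_k^\top S_k=-t_k,\qquad G_{k+1}^\top S_k=0,\qquad G_k^\top S_{k+1}=-t_{k+1}, \tag{6}$$

$$\det(S_k,S_{k+1})^2=48(2-\sqrt3)^2\,t_kt_{k+1}. \tag{7}$$

The vertices are defined by $P_0=0$ and $P_{k+1}=P_k+S_k$. Put

$$W=9-2\sqrt3\approx5.536,\qquad h=15-4\sqrt3\approx8.072,\qquad \gamma(u,v)=(W-u,\,v+h).$$

Then $P_{k+3}=\gamma(P_k)$ and $P_{12}=(0,4h)$. The first coordinate $u_k$ of $P_k$ runs periodically through the six distinct values $0,1,W-2,W,W-1,2$. The line $L_k$ through $P_k$ and $P_{k+1}$ is the graph of an affine function $v=\ell_k(u)$. We set $X_k=(P_k,0)$.

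Given $\sigma\in(0,1)$ and $\alpha>0$, Lemma 1 in section 4 provides $F\in C^\infty(\mathbb R^2)$, $D>0$ and $\mu\in(0,1/2)$ such that, for all $k$ and $p$,

$$F(p+P_{12})=F(p)-D, \tag{8}$$

$$\nabla F(P_k)=G_k,\qquad\nabla^2F(P_k)S_k=-\alpha G_k, \tag{9}$$

$$F(P_k)-F(P_{k+1})>\sigma t_k, \tag{10}$$

$$\frac{d^2}{du^2}F(u,\ell_k(u))>0\quad\text{for }-\mu\le u\le W+\mu. \tag{11}$$

For a smooth function $a:\mathbb R\to[1,\infty)$ we define the model

$$\widehat F(u,v,z)=F(u,v)+a(u)z. \tag{12}$$

For Newton's method we choose $a$ with $a(u_k)=2$ and $a'(u_k)=-2\alpha/(u_{k+1}-u_k)$. Together with (9), this gives

$$\nabla^2\widehat F(X_k)(X_{k+1}-X_k)=-\alpha\nabla\widehat F(X_k). \tag{13}$$

By (6), (7) and (9), the vectors $S_{k-1}$ and $S_k$ are independent and conjugate for $\nabla^2F(P_k)$. This matrix is therefore positive definite, by (11). Its Schur complement in $\nabla^2\widehat F(X_k)$ is negative because $a'(u_k)\ne0$. So $\nabla^2\widehat F(X_k)$ is nonsingular and the $X_k$ are Newton iterates for $\widehat F$.

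These iterates are unbounded, so we compress them. For an integer $M\ge3$ and $m\ge0$ let

$$\nu_m=m+M,\qquad\theta_m=\frac1{\nu_m\log^2\nu_m}. \tag{14}$$

The series $\sum\theta_m$ converges, and $\theta_{m+1}/\theta_m\to1$ uniformly in $m$ as $M\to\infty$. Let $\eta$ be the constant of Theorem 4 below, and define

$$v_m=4h\sum_{i<m}\theta_i,\qquad T_m=(1-\eta)^m,\qquad\Phi_m(u,v,z)=(u,\,v_m+\theta_mv,\,T_mz).$$

Set $x_{12m+j}=\Phi_m(X_j)$ for $0\le j\le12$. This is consistent, since $\Phi_m(X_{12})=\Phi_{m+1}(X_0)$.

The change of scale would spoil the exactness of every twelfth search. To repair it, fix a smooth $\omega:\mathbb R^2\to[0,1]$ that equals $1$ for $\|p\|\le1/8$ and $0$ for $\|p\|\ge1/4$. Let

$$e_m(u,v)=\kappa_m\,\omega(u,v)\Big(v-\frac{\alpha v^2}{2(3-2\sqrt3)}\Big),\qquad\kappa_0=0,\quad\kappa_m=\Big(\frac{\theta_m}{\theta_{m-1}}-1\Big)(G_0)_2 .$$

Since $\nabla^2e_m(0)S_0=-\alpha\nabla e_m(0)$, equation (13) also holds for $\widehat F+e_m$, and the Hessians remain nonsingular if $M$ is large. For $m\ge1$ put $\Theta=\operatorname{diag}(1,\theta_m/\theta_{m-1})$. In the coordinates given by $\Phi_m$, the step that arrives at $X_0$ is $(\Theta^{-1}S_{-1},0)$, and $\nabla(F+e_m)(0)=\Theta G_0$. This search is exact by (6), and so are all the others.

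For large $M$ the objects $\Phi_m$, $x_k$ and $e_m$ form a flat $\eta$-vine, in the terminology of the next section. Theorem 4 gives $f\in\mathcal F^\infty$ satisfying (2) and (3), such that $f\circ\Phi_m$ equals $T_m(\widehat F+e_m)$ plus a constant near $X_0,\dots,X_{11}$. Newton's method and condition (4) are invariant under affine changes of variables and positive scalings of the function. Hence $\{x_k\}$ is a $\sigma$-ideal Newton sequence for $f$. Finally, $\partial_zf(x_k)=2$ for all $k$, which proves Theorem 2.

As in [7], the Hessians at the iterates are indefinite. The proof of Theorem 3 shows that they cannot all be positive definite in such an example, in any dimension.

## 3 Vines

We now describe the sequences that follow compressed copies of the zigzag closely enough to be interpolated. Throughout this section $\sigma$, $F$, $\mu$, $D$ and $a\ge1$ are fixed as in (8)–(12).

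A *chart with scales* $\theta,T>0$ is an affine map of the form

$$\Phi(u,v,z)=(u,\ v_*+\theta v,\ z_*+q_1u+q_2v+Tz).$$

Charts form a group under composition, and their scales multiply.

**Definition 3.** *An $\eta$-vine consists of charts $\Phi_m$ with scales $\theta_m,T_m$, points $x_k\in\mathbb R^3$ and functions $e_m\in C^\infty(\mathbb R^2)$, for $m,k\ge0$, such that*

1. *$\theta_m$ is given by (14) for some $M\ge3$, and $T_m=O(\theta_m^2/\nu_m)$;*
2. *the coefficients of $\Phi_m^{-1}\circ\Phi_{m+1}$ differ by at most $\eta$ from those of the translation $x\mapsto x+X_{12}$;*
3. *$\|\Phi_m^{-1}(x_{12m+j})-X_j\|\le\eta$ for $0\le j\le12$;*
4. *$\|e_m\|_{C^2}\le\eta$, and $\sup_m\|e_m\|_{C^r}<\infty$ for every $r$.*

*The vine is flat if $T_m=O(\nu_m^{-r})$ for every $r$.*

We regard the $e_m$ also as functions on $\mathbb R^3$ that do not depend on $z$.

**Theorem 4.** *There is $\eta\in(0,1)$ such that for every $\eta$-vine there are $f\in\mathcal F$ and constants $b_m$ with the following properties.*

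*(i) $f\circ\Phi_m=b_m+T_m(\widehat F+e_m)$ in a neighborhood of $\Phi_m^{-1}(x_{12m+j})$, for $m\ge0$ and $0\le j\le11$.*

*(ii) Conditions (2) and (3) hold for all $k\ge0$.*

*If the vine is flat then $f\in\mathcal F^\infty$.*

Property (i) implies that $\partial_zf(x_k)\ge1$. The gradients along a vine are thus bounded away from zero automatically.

## 4 The Wolfe conditions and convexity along the search lines

In [7] there are enough dimensions to keep nonconsecutive search lines apart. Our lines $L_k$ lie in one plane and cross, so the convex functions prescribed on them must agree at the crossings. Only crossings in the strip $0\le u\le W$ matter, and we call them *nodes*. We have

$$\ell_0=(3-2\sqrt3)u,\quad\ell_1=u+2-2\sqrt3,\quad\ell_2=3u-12+2\sqrt3,\quad\ell_{k+3}(u)=\ell_k(W-u)+h.$$

The values on the edges of the strip, rounded to two decimals, are

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
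|---|---|---|---|---|---|---|---|
| $\ell_k(0)$ | 0 | −1.46 | −8.54 | 5.50 | 12.14 | 16.14 | $>7$ |
| $\ell_k(W)$ | −2.57 | 4.07 | $h$ | $h$ | 6.61 | −0.46 | $>13$ |

Two lines meet in the strip unless one is strictly above the other on both edges. Up to the action of $\gamma$, the nodes are therefore $P_0,P_1,P_2$ and

$$Q_1=L_0\cap L_2,\quad Q_2=L_1\cap L_5,\quad Q_3=L_2\cap L_5,\quad Q_4=L_2\cap L_4 .$$

The first coordinates of the $Q_i$ are $2\sqrt3-1$, $7-\frac32\sqrt3$, $7-\frac53\sqrt3$ and $\frac{19}2-\frac52\sqrt3$. We write $Q_i'=\gamma^{-1}(Q_i)$.

Let $\Sigma=t_0+t_1+t_2=9+2\sqrt3$. Define a function $V$ on the nodes by $V\circ\gamma=V-\Sigma$ and

$$V(P_0)=0,\quad V(P_1)=-1,\quad V(P_2)=-5,\quad V(Q_1)=0,\quad V(Q_2')=8,$$

with $V(Q_3)$ and $V(Q_4)$ given by linear interpolation between $P_2$ and $P_3$. Then $V(P_k)-V(P_{k+1})=t_k$. The next table lists all nodes on $L_0,L_1,L_2$ and the slopes of $V$, with respect to $u$, between consecutive nodes.

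| line | nodes | $u$ | $V$ | slopes |
|---|---|---|---|---|
| $L_0$ | $P_0,P_1,Q_1$ | 0, 1, 2.464 | 0, −1, 0 | −1, 0.68 |
| $L_1$ | $Q_4',P_1,P_2,Q_2$ | 0.366, 1, 3.536, 4.402 | 1.366, −1, −5, −4.464 | −3.73, −1.58, 0.62 |
| $L_2$ | $Q_2',Q_3',Q_1,P_2,Q_3,Q_4,P_3$ | 1.134, 1.423, 2.464, 3.536, 4.113, 5.170, 5.536 | 8, 5.309, 0, −5, −7.155, −11.098, −12.464 | −9.32, −5.10, −4.67, −3.73, −3.73, −3.73 |

The last three slopes are exactly equal, by definition. The table shows that exactly two lines pass through each node, and that on $L_k$, for $k=0,1,2$,

> $(*)$ the slopes are nondecreasing. They equal $-t_k/(u_{k+1}-u_k)$ between $P_k$ and $P_{k+1}$, are strictly smaller before $P_k$, and are positive after $P_{k+1}$.

So $V$ describes the limiting case $\sigma=1$. Perturbing and smoothing it yields the function we need.

**Lemma 1.** *For every $\sigma\in(0,1)$ and $\alpha>0$ there are $F\in C^\infty(\mathbb R^2)$, $D>0$ and $\mu\in(0,1/2)$ satisfying (8)–(11).*

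## 5 The symmetries of the zigzag

We separate the algebra of the BFGS method from the objective function. A *formal run* with step sizes $\alpha_k$ is a sequence of triples $(x_k,g_k,H_k)$, with $H_k$ symmetric, that satisfies $x_{k+1}=x_k+s_k$, equations (1) and $g_k^\top s_k<0=g_{k+1}^\top s_k$.

If $H_0$ is positive definite then so are all the $H_k$. In this case the usual formulae for $B_k=H_k^{-1}$ and its determinant [9] become

$$B_{k+1}=B_k+\frac{y_ky_k^\top-\alpha_kg_kg_k^\top}{-g_k^\top s_k},\qquad\det H_{k+1}=\alpha_k\det H_k. \tag{15}$$

For an invertible affine map $x\mapsto Ex+b$ and a number $T>0$, the transformation

$$(x,g,H)\longmapsto\big(Ex+b,\ TE^{-\top}g,\ T^{-1}EHE^\top\big) \tag{16}$$

takes formal runs to formal runs with the same step sizes, as substitution in (1) shows. It corresponds to changing variables and multiplying the function by $T$.

**Lemma 2.** *The matrices $K_k=S_{k-1}S_{k-1}^\top/t_{k-1}+S_kS_k^\top/t_k$ are positive definite, and $(P_k,G_k,K_k)$ is a formal run in $\mathbb R^2$ with unit step sizes.*

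This run can be steered. The first coordinate of each step is nonzero, so we may choose the second coordinate $c_j$ of the $j$th gradient freely and let exactness determine its first coordinate. Each $c=(c_1,\dots,c_{12})$ near $c^*=((G_1)_2,\dots,(G_{12})_2)$ thus defines a planar formal run with twelve unit steps from $(P_0,G_0,K_0)$. By (15), its last triple $\mathcal E(c)$ lies in the six dimensional manifold

$$\mathcal M=\{(p,g,K):\ g\ne0,\ K\text{ positive definite},\ \det K=\det K_0\}.$$

We have $\mathcal E(c^*)=(P_{12},G_0,K_0)$.

**Lemma 3.** *The derivative at $c^*$ of the map $\mathcal E$, with values in $\mathcal M$, is surjective.*

## 6 The BFGS method

We now add the third coordinate. The third components of the gradients will be

$$a_j=3\ \text{ if } j\equiv1\pmod3,\qquad a_j=1\ \text{ otherwise}.$$

They are chosen to make the entry $(B_k)_{33}$ grow in (15):

$$\sum_{j=0}^{11}\frac{(a_{j+1}-a_j)^2-a_j^2}{t_j}=4\Big(3-\frac54-\frac1{4+2\sqrt3}\Big)=3+2\sqrt3\in(6,7). \tag{17}$$

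The next lemma says that twelve steps can reproduce the initial data in a chart compressed by a prescribed factor $\vartheta$. Only one entry of the matrix changes.

**Lemma 4.** *For every $\eta'>0$ there are $\bar\epsilon,\delta_0\in(0,1)$ with the following property. Let $0<\epsilon\le\bar\epsilon$, $\vartheta\in[1-\delta_0,1]$ and $\alpha_0,\dots,\alpha_{11}\in[1,1+\delta_0]$. Then there are a formal run $(\hat x_j,\hat g_j,\hat H_j)$, $0\le j\le12$, in $\mathbb R^3$ with these step sizes, numbers $\tau,\epsilon'>0$ and a matrix*

$$\Lambda=\begin{pmatrix}1&0&0\\0&\vartheta&0\\ *&*&\tau\end{pmatrix}$$

*such that*

*(a) $\hat x_0=0$, $\hat g_0=(G_0,1)$ and $\hat H_0=\operatorname{diag}(K_0,\epsilon)$;*

*(b) $\hat g_j=(\bar g_j,a_j)$, and $\|\hat x_j-X_j\|$, $\|\bar g_j-G_j\|$ and $\|\Lambda-I\|$ are at most $\eta'$;*

*(c) $\hat x_{12}=(P_{12},*)$, $\hat g_{12}=\tau\Lambda^{-\top}\hat g_0$ and $\hat H_{12}=\tau^{-1}\Lambda\operatorname{diag}(K_0,\epsilon')\Lambda^\top$;*

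*(d) for some $\Gamma\in[6,7]$,*

$$\frac1{\tau\epsilon'}=\frac1\epsilon+\Gamma,\qquad\vartheta^2\epsilon'=\alpha_0\cdots\alpha_{11}\,\tau\epsilon. \tag{18}$$

The rest of this section proves Theorem 1.

**The constants.** Given $\sigma$, take $F$ from Lemma 1 with $\alpha=1$. Choose a smooth $a\ge1$ with $a(u)=a_j$ for $|u-u_j|\le1/4$. This is possible because $a_j$ has period six and the six values of $u_j$ are at least one apart. Let $\eta$ be given by Theorem 4.

Fix $\eta'<\min(\eta,1/8)$, subject to one more smallness condition below that depends only on $F$, $\omega$ and $\eta$. Let $\bar\epsilon$ and $\delta_0$ be given by Lemma 4. Choose $\delta\in(0,\delta_0]$ with

$$(1+\delta)^{12}(1-\delta)^{-2}\le1+6\bar\epsilon, \tag{19}$$

and choose $M$ in (14) so that $\theta_{m+1}/\theta_m\ge1-\delta$ for all $m$. Let $\{\alpha_k\}\subset[1,1+\delta]$ be arbitrary.

**The run.** Start with $\epsilon_0=\bar\epsilon$, $T_0=\epsilon_0\theta_0^2$ and $\Phi_0=\operatorname{diag}(1,\theta_0,T_0)$. Given $\epsilon_m\in(0,\bar\epsilon]$, apply Lemma 4 with $\epsilon=\epsilon_m$, $\vartheta=\theta_{m+1}/\theta_m$ and the step sizes $\alpha_{12m},\dots,\alpha_{12m+11}$. Mark its output with the index $m$, and put

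$$\epsilon_{m+1}=\epsilon_m',\qquad T_{m+1}=\tau_mT_m,\qquad\Phi_{m+1}(x)=\Phi_m(\hat x_{12}^m+\Lambda_mx).$$

Then $\Phi_{m+1}$ is a chart with scales $\theta_{m+1},T_{m+1}$. Eliminating $\tau$ from (18) and using (19), we get

$$\epsilon_{m+1}^2\le(1+6\bar\epsilon)\frac{\epsilon_m^2}{1+6\epsilon_m}\le\bar\epsilon^2,$$

because $\epsilon^2/(1+6\epsilon)$ is increasing. So the construction continues for all $m$.

Transform the $m$th block by (16), with the affine map $\Phi_m$ and the factor $T_m$. By items (a) and (c) of Lemma 4, the last triple of each transformed block is the first triple of the next. We obtain an infinite formal run $(x_k,g_k,H_k)$ with step sizes $\alpha_k$ and $H_0$ positive definite.

**The decay of $T_m$.** Let $\beta_m=1/(T_m\epsilon_m)$ and $\Pi_m=\prod_{k<12m}\alpha_k\ge1$. The two equations in (18) and the choice of $T_0$ give

$$\beta_{m+1}=\beta_m+\frac{\Gamma_m}{T_m}=(1+\Gamma_m\epsilon_m)\beta_m\le8\beta_m,\qquad T_m^2\beta_m=\frac{T_m}{\epsilon_m}=\frac{\theta_m^2}{\Pi_m}.$$

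Therefore

$$\sqrt{\beta_{m+1}}-\sqrt{\beta_m}\ge\frac{6}{4T_m\sqrt{\beta_m}}\ge\frac1{\theta_m}=\nu_m\log^2\nu_m .$$

Summing, we see that $\sqrt{\beta_m}$ is at least a positive constant times $\nu_m^2\log^2\nu_m=\nu_m/\theta_m$. It follows that

$$T_m=\frac{\theta_m}{\sqrt{\beta_m\Pi_m}}\le\frac{C\,\theta_m^2}{\nu_m\sqrt{\Pi_m}}. \tag{20}$$

This verifies item 1 of Definition 3. Under (5), $\Pi_m$ outgrows every power of $m$, and (20) also gives flatness. Items 2 and 3 follow from Lemma 4(b).

**The function.** Let $\hat p_j^m$ be the planar part of $\hat x_j^m$. With the cutoff $\omega$ of section 2, define

$$e_m(p)=\sum_{j=0}^{11}\omega(p-P_j)\,\big(\bar g_j^m-\nabla F(\hat p_j^m)\big)^\top(p-\hat p_j^m).$$

By (9) and Lemma 4(b), $\|e_m\|_{C^r}\le C_r\eta'$, with $C_r$ depending only on $F$, $\omega$ and $r$. The last condition on $\eta'$ is $C_2\eta'\le\eta$. Then item 4 holds and we have an $\eta$-vine. Let $f$ be the function given by Theorem 4.

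The terms of $e_m$ have disjoint supports, and $a$ is constant near each $u_j$. Hence $\nabla(\widehat F+e_m)(\hat x_j^m)=\hat g_j^m$ for $0\le j\le11$, and Theorem 4(i) gives $\nabla f(x_k)=g_k$ for all $k$. The formal run is thus the run of the BFGS method on $f$. It satisfies (4) by construction, it satisfies (2) and (3) by Theorem 4(ii), and $\|g_k\|\ge1$.

Finally, apply (16) with $E=H_0^{-1/2}$, $b=0$ and $T=1$, and replace $f$ by $f\circ E^{-1}$. The initial matrix becomes $I$. This change preserves $\mathcal F$, $\mathcal F^\infty$, conditions (2)–(4) and the positivity of $\inf\|g_k\|$. Theorem 1 is proved.

The logarithm in Definition 2 comes from (20). Our bound on the third derivatives in the $m$th block is of order $T_m/\theta_m^3$. For unit steps, (20) bounds this by $C/(\nu_m\theta_m)$, which is unbounded whenever $\sum\theta_m$ converges.

## 7 Appendix

We need one more lemma, a $C^\infty$ version of Lemma 10 of [7]. After stating it we prove Theorems 3 and 4, and then the lemmas.

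**Lemma 5.** *Suppose that values are prescribed at finitely many points of $\mathbb R$, and that the slopes of consecutive chords are strictly increasing. At some of these points prescribe a first derivative, strictly greater than the slope of the chord on its left and strictly smaller than the slope of the chord on its right, when these chords exist. At some of them prescribe a positive second derivative. Then the data are interpolated by a function $\phi\in C^\infty(\mathbb R)$ with $\phi''>0$ everywhere.*

**Proof of Theorem 3.** If $n=1$ then (4) gives $g_1=0$, so there are no ideal sequences. Let $n=2$.

Powell [12] proved the following: if $f\in C^2(\mathbb R^2)$ has bounded level sets and each line search of the DFP method finds the first local minimizer, then the gradients are not bounded away from zero. After an exact search, the secant equation makes both the DFP and the BFGS directions orthogonal to $y_k\ne0$. In the plane the two methods therefore search the same lines. By (2) and (4) each of these lines has only one local minimizer, so Powell's theorem applies to the BFGS sequence.

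For Newton's method let $A_k=\nabla^2f(x_k)$, with $k\ge1$. By (4), $s_{k-1}^\top A_ks_k=-\alpha s_{k-1}^\top g_k=0$. By (2), $s_{k-1}^\top A_ks_{k-1}>0$ and $s_k^\top A_ks_k>0$. Since $n=2$, $A_k$ is positive definite. The iterates lie in a compact level set, so $\|A_k\|\le L$ for some $L$. Then

$$-g_k^\top s_k=\alpha g_k^\top A_k^{-1}g_k\ge\alpha\|g_k\|^2/L,$$

and summing (3) gives $\sum\|g_k\|^2<\infty$. $\square$

**Proof of Theorem 4.** The constants implied by $O(\eta)$ below depend only on the fixed model and on the cutoff $\chi$. We take $\eta$ small in terms of them, and $\eta<\mu/2$. Other constants may depend on the vine.

*Step 1: gluing the charts.* Let $v_m$ be the second coordinate of $\Phi_m(0)$. By item 2 of Definition 3, $v_{m+1}-v_m=(4h+O(\eta))\theta_m$, where $4h\approx32.29$. So $v_m$ increases to a finite limit $v_\infty$. Put

$$b_0=0,\qquad b_{m+1}=b_m-DT_m,\qquad f_m=b_m+T_m(\widehat F+e_m)\circ\Phi_m^{-1}.$$

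Let $\chi$ be smooth, equal to $0$ on $(-\infty,28]$ and to $1$ on $[30,\infty)$, and let $\chi_m=\chi((v-v_m)/\theta_m)$. On $\{v<v_\infty\}$ define the locally finite sum

$$f^*=f_0+\sum_{m\ge0}\chi_m\,(f_{m+1}-f_m).$$

Consider $\hat f_m=(f^*\circ\Phi_m-b_m)/T_m$ on the box $\Omega=[-1,W+1]\times[-20,50]\times[-1,1]$. On $\Phi_m(\Omega)$ we have $\chi_i=1$ for $i\le m-2$ and $\chi_i=0$ for $i\ge m+1$. Hence

$$\hat f_m=\widehat F+e_m+(1-\chi_{m-1}\circ\Phi_m)\Delta_m^-+(\chi_m\circ\Phi_m)\Delta_m^+,$$

where the term with $\Delta_m^-$ is absent for $m=0$, and

$$\Delta_m^+=\frac{T_{m+1}}{T_m}(\widehat F+e_{m+1})\circ\Phi_{m+1}^{-1}\circ\Phi_m-D-\widehat F-e_m,$$

$$\Delta_m^-=\frac{T_{m-1}}{T_m}\Big((\widehat F+e_{m-1})\circ\Phi_{m-1}^{-1}\circ\Phi_m+D\Big)-\widehat F-e_m .$$

By (8), $\widehat F(x\pm X_{12})=\widehat F(x)\mp D$. Items 2 and 4 therefore show that $\Delta_m^\pm$ is $O(\eta)$ in $C^2(\Omega)$ and is bounded in each $C^r(\Omega)$, uniformly in $m$. The two cutoffs are also uniformly bounded in each $C^r(\Omega)$. Thus

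$$\|\hat f_m-\widehat F\|_{C^2(\Omega)}=O(\eta),\qquad\sup_m\|\hat f_m\|_{C^r(\Omega)}<\infty\ \text{ for all }r. \tag{21}$$

For $-1<v<27$ we have $\hat f_m=\widehat F+e_m$. The second coordinates of $P_0,\dots,P_{11}$ lie in $[-0.5,26.3]$, so $f^*$ has property (i).

Let $k=12m+j$ with $0\le j\le11$, and parametrize the $k$th search line by its first coordinate, as $\xi_k(u)$. By item 3, the coefficients of $\Phi_m^{-1}\circ\xi_k$ are within $O(\eta)$ of those of $u\mapsto(u,\ell_j(u),0)$. For $-\mu\le u\le W+\mu$ we have $-11<\ell_j(u)<34$, so this part of the line lies in $\Phi_m(\Omega)$. By (11) and (21),

$$(f^*\circ\xi_k)''(u)>0\quad\text{for }-\mu\le u\le W+\mu. \tag{22}$$

In the same way,

$$\frac{f^*(x_k)-f^*(x_{k+1})}{T_m}=F(P_j)-F(P_{j+1})+O(\eta),\qquad\frac{\nabla f^*(x_k)^\top s_k}{T_m}=-t_j+O(\eta).$$

So $f^*$ satisfies (3), by (10).

*Step 2: extension across $v=v_\infty$.* Each $f_m$ is $a(u)z$ plus a function of $(u,v)$. Hence $f^*=a(u)z+\varphi(u,v)$. Let $z=\zeta_m(u,v)$ be the equation of the plane $\Phi_m(\{z=0\})$. On the rectangle $\mathcal R_m=[-1,W+1]\times[v_m-20\theta_m,\,v_m+50\theta_m]$,

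$$\varphi(u,v)=b_m-a(u)\zeta_m(u,v)+T_m\hat f_m\big(u,(v-v_m)/\theta_m,0\big). \tag{23}$$

By item 2, $\zeta_{m+1}-\zeta_m$ is $T_m$ times an affine function of $u$ and $(v-v_m)/\theta_m$ with bounded coefficients. As a function of $(u,v)$ it therefore has coefficients $O(T_m/\theta_m)$. By item 1,

$$\varrho_m:=\sum_{i\ge m}T_i/\theta_i=O(1/\nu_m).$$

Thus $b_m$ and the coefficients of $\zeta_m$ converge, with errors $O(\varrho_m)$, to a constant $b_\infty$ and the coefficients of an affine function $\zeta_\infty$. Let $\tilde\varphi=\varphi-b_\infty+a\zeta_\infty$. By (21) and (23), its partial derivatives of order $r\ge0$ satisfy

$$|\partial^r\tilde\varphi|\le C_r\big(T_m\theta_m^{-r}+\varrho_m\big)\quad\text{on }\mathcal R_m. \tag{24}$$

The right-hand side is $O(1/\nu_m)$ for $r\le2$ and $O(\log^2\nu_m)$ for $r=3$. If the vine is flat, it tends to zero for every $r$. Extend $\tilde\varphi$ by zero to $v\ge v_\infty$. The extension is $C^2$ on $(-1,W+1)\times\mathbb R$, and it is $C^\infty$ if the vine is flat. This extends $\varphi$ and $f^*$ with the same smoothness.

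To estimate the modulus of continuity of $\nabla^2\tilde\varphi$, take two points of this strip at distance $d\le1/2$. Suppose that the lower one has $v_m\le v\le v_{m+1}$.

- If $d\le\theta_m$, both points lie in $\mathcal R_m$. The Hessians differ by at most $Cd\log^2\nu_m\le Cd\log^2(1/d)$.
- If $d>\theta_m$, the Hessians differ by at most $C/\nu_m\le C\theta_m\log^2(1/\theta_m)\le C'd\log^2(1/d)$.

Since $\tilde\varphi$ is smooth for $v<v_\infty$ and zero for $v\ge v_\infty$, the Hessian of $f^*$ has the modulus of Definition 2(a) on each compact subset of $\{-1<u<W+1\}$.

*Step 3: the function on all of $\mathbb R^3$.* By step 2 the charts have uniformly bounded coefficients. So the vectors $\xi_k'$ are uniformly bounded, and there is $r_0$ with $|v|,|z|<r_0$ on every $\Phi_m(\Omega)$.

Choose smooth, compactly supported cutoffs $\omega_1(u,v)$ and $\omega_2(z)$ with values in $[0,1]$. The first is supported in $\{-1<u<W+1\}$ and equals $1$ on $[-\mu,W+\mu]\times[-r_0,r_0]$. The second equals $1$ on $[-r_0,r_0]$. Define

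$$\tilde f=z+\omega_1\omega_2\,(f^*-z),\qquad\text{so that}\qquad\partial_z\tilde f=1+\omega_1\omega_2(a-1)+\omega_1\omega_2'(f^*-z).$$

On the support of $\omega_1$ we have $|f^*-z|\le C(1+|z|)$. Because $\int_0^\infty dz/(1+z)$ diverges, $\omega_2$ can be chosen with $(1+|z|)|\omega_2'(z)|$ uniformly as small as we wish. Since $a\ge1$, we can thus ensure that $\partial_z\tilde f\ge1/2$ everywhere.

The Hessian of $\tilde f$ is bounded, so there is $C_*>\sup_{k,u}|(\tilde f\circ\xi_k)''(u)|$. Let $\Psi_1(u)$ be smooth and convex, zero on $[-\mu/2,W+\mu/2]$, with $\Psi_1''=C_*$ outside $(-\mu,W+\mu)$.

Choose $o=(0,0,z_o)$ and $r_1$ such that the support of $\omega_1\omega_2$ lies in $\{z>z_o\}$ and in the open ball of radius $r_1$ about $o$. Let $\Psi_2(x)=\psi(\|x-o\|)$, where $\psi$ is smooth, $\psi=0$ on $[0,r_1]$, $\psi''>0$ on $(r_1,\infty)$ and $\psi''=1$ for large arguments. Then $\Psi_2$ is convex. Its Hessian is positive definite outside the closed ball and tends to $I$ at infinity. We take

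$$f=\tilde f+\Psi_1+\Psi_2 .$$

Near each $x_k$ we have $f=f^*$, which gives (i) and (3). The second derivative of $f\circ\xi_k$ is positive on $[-\mu,W+\mu]$ by (22), and elsewhere by the choice of $C_*$. This is (2). Items (a) and (b) of Definition 2 follow from step 2 and the construction. In the flat case, so does the boundedness of the higher derivatives.

It remains to check item (c). The function $f$ is coercive, so it has a critical point. There is none with $z\ge z_o$, because $\partial_zf\ge1/2$ there. On the half-space $z<z_o$ the function $f=z+\Psi_1+\Psi_2$ is convex. A critical point there has $\partial_z\Psi_2=-1$, so it lies outside the closed ball and has a positive definite Hessian. By convexity it is the only one. $\square$

**Proof of Lemma 1.** Assign to each node $p=(u,v)$ the value $\rho V(p)+\kappa u(u-W)$. Here $\rho\in(\sigma,1)$ is chosen close to $1$, and then $\kappa>0$ is chosen small. The new values decrease by $\rho\Sigma$ under $\gamma$, and they satisfy (10). By $(*)$, their chord slopes on $L_0,L_1,L_2$ are strictly increasing.

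For $k=0,1,2$, prescribe on $L_k$ the derivative $-t_k/(u_{k+1}-u_k)$ at $u_k$ and the derivative $0$ at $u_{k+1}$. By $(*)$ and the choice of $\rho$ and $\kappa$, these lie strictly between the adjacent chord slopes. Prescribe also the second derivative $\alpha t_k/(u_{k+1}-u_k)^2$ at $u_k$. Lemma 5 gives interpolants $\phi_0,\phi_1,\phi_2$. We define the other $\phi_k$ by $\phi_{k+3}(u)=\phi_k(W-u)-\rho\Sigma$.

Up to the action of $\gamma$, only finitely many crossings have $-1\le u\le W+1$. So for small $\mu$ the nodes are the only crossings with $-\mu\le u\le W+\mu$. Let $Z$ be the union of the parts of the $L_k$ in this wider strip. It is a locally finite union of segments, on which the $\phi_k$ define a single function.

This function extends smoothly to a disc around any point of the plane. At a node $Q\in L_i\cap L_j$ with first coordinate $u_Q$, use

$$Q+s\,(1,\ell_i')+s'\,(1,\ell_j')\ \longmapsto\ \phi_i(u_Q+s)+\phi_j(u_Q+s')-\phi_i(u_Q). \tag{25}$$

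At any other point of $Z\cap L_i$ use $\phi_i(u)$, and away from $Z$ use any smooth function.

The group generated by $\gamma$ acts freely and properly by isometries. We can therefore choose the discs, the extensions and a subordinate partition of unity compatibly with $\gamma$, in such a way that near each node only its own disc is used. The glued function $F$ satisfies $F\circ\gamma=F-\rho\Sigma$ and restricts to $\phi_k$ on $Z\cap L_k$. This gives (8) with $D=4\rho\Sigma$, and also (10) and (11).

At $P_k$, the derivatives of $F$ along $S_{k-1}$ and $S_k$ are $0$ and $-t_k$. By (25), the products of $\nabla^2F(P_k)S_k$ with $S_{k-1}$ and $S_k$ are $0$ and $\alpha t_k$. These two vectors form a basis, so comparison with (6) gives (9). $\square$

**Proof of Lemma 2.** By (7), $K_k$ is positive definite. By (6), $K_kG_k=-S_k$ and the searches are exact. Let $Y_k=G_{k+1}-G_k$, so that $S_k^\top Y_k=t_k$, and let $J_k=I-S_kY_k^\top/t_k$. Then $J_kS_k=0$.

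The vector $J_kS_{k-1}$ is orthogonal to $Y_k$, and by (6) so is $S_{k+1}$. Hence $J_kS_{k-1}=wS_{k+1}$ for some $w$. Taking determinants with $S_k$ gives $\det(S_{k-1},S_k)=w\det(S_{k+1},S_k)$, and (7) yields $w^2=t_{k-1}/t_{k+1}$. Therefore

$$J_kK_kJ_k^\top+\frac{S_kS_k^\top}{t_k}=\frac{S_{k+1}S_{k+1}^\top}{t_{k+1}}+\frac{S_kS_k^\top}{t_k}=K_{k+1}.\qquad\square$$

**Proof of Lemma 3.** The six dimensional group of affine maps $p\mapsto Ep+b$ with $\det E>0$ acts on $\mathcal M$ by (16), with $T=\det E$. This action is free. Indeed, suppose that it fixes $(p,g,K)$. Then $E/\sqrt{\det E}$ is a rotation for the inner product defined by $K^{-1}$, and $EKg=Kg\ne0$. So $E=I$, and then $b=0$.

Consequently the derivative of the action identifies the tangent space of $\mathcal M$ at $\mathcal E(c^*)$ with the space of affine vector fields on $\mathbb R^2$. We show that the image of $\mathcal E'(c^*)$ contains all these fields.

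Fix $0\le k\le11$ and replace $G_{k+1}$ by $\lambda G_{k+1}$, with $\lambda$ near $1$. Put

$$N_k=-S_kG_{k+1}^\top/t_k,\qquad U=I+(\lambda-1)N_k .$$

Since $G_{k+1}^\top S_k=0$, we have $\det U=1$, $US_k=S_k$, $U^\top G_{k+1}=G_{k+1}$ and $N_kJ_k=N_k$. The matrix $J_k$ in the update is replaced by $J_k+(\lambda-1)N_k=UJ_k$. The new triple with index $k+1$ is thus $(P_{k+1},\lambda G_{k+1},UK_{k+1}U^\top)$. This is the image of the old triple under the action of

$$p\mapsto P_{k+1}+\lambda U(p-P_{k+1}).$$

Continue the run with the images of the later triples under the same map. The second coordinates of its gradients form a smooth curve $c(\lambda)$ through $c^*$. Differentiating at $\lambda=1$, we see that the image of $\mathcal E'(c^*)$ contains the fields

$$Z_k(p)=(I+N_k)(p-P_{k+1}),\qquad0\le k\le11.$$

We claim that the matrices $I+N_k$, $0\le k\le5$, span all $2\times2$ matrices. Since $N_{k+3}=RN_kR$, their span contains the diagonal part and the off-diagonal part of each $I+N_k$. For $k=0,1$,

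$$N_k=n_k\begin{pmatrix}-\ell_k'&1\\-(\ell_k')^2&\ell_k'\end{pmatrix},\qquad n_k>0,\quad\ell_0'=3-2\sqrt3\in(-1,0),\quad\ell_1'=1.$$

The diagonal parts of $I+N_0$ and $I+N_1$ are independent because $n_0\ell_0'\ne n_1\ell_1'$. The off-diagonal parts are independent because $(\ell_0')^2\ne(\ell_1')^2$. This proves the claim.

For $0\le k\le5$, the difference $Z_k-Z_{k+6}$ is the constant field $(I+N_k)P_6$. By the claim, and since $P_6\ne0$, these differences span the constant fields. By the claim again, the linear parts of the $Z_k$ span the linear fields. Hence the $Z_k$ span all affine fields. $\square$

**Proof of Lemma 4.** Write $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{11})$. For $(c,\epsilon,\boldsymbol\alpha)$ near $(c^*,0,\mathbf 1)$, start from the triple in (a) and apply (1). At each step take $\hat g_j=(*,c_j,a_j)$, with the first entry determined by $\hat g_j^\top\hat s_{j-1}=0$.

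If $\epsilon=0$, the third row and column of every $\hat H_j$ vanish, the steps lie in the plane $z=0$, and the planar parts form a planar formal run. At $(c^*,0,\mathbf 1)$ this run is the zigzag. The only denominators in the recursion are the numbers $\hat s_j^\top\hat y_j$ and the first coordinates of the steps, and they are nonzero there. So the run is defined and depends smoothly on $(c,\epsilon,\boldsymbol\alpha)$ in a full neighborhood of that point.

Write

$$\hat x_{12}=(p,*),\qquad\hat g_{12}=(\bar g,1),\qquad\hat H_{12}=\begin{pmatrix}K&Kq\\ q^\top K&q^\top Kq+d\end{pmatrix},$$

which defines $q\in\mathbb R^2$ and $d\in\mathbb R$, because $K$ is close to $K_0$. For $\vartheta$ near $1$, let $\Theta=\operatorname{diag}(1,\vartheta)$ and $\tau=\vartheta\sqrt{\det K_0/\det K}$. Consider the smooth map

$$(c,\epsilon,\boldsymbol\alpha,\vartheta)\longmapsto\big(p,\ \tau^{-1}\Theta(\bar g+q),\ \tau\Theta^{-1}K\Theta^{-1}\big). \tag{26}$$

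By the choice of $\tau$ it takes values in $\mathcal M$. For $(\epsilon,\boldsymbol\alpha,\vartheta)=(0,\mathbf 1,1)$ we have $q=0$ and, by (15), $\tau=1$, so (26) reduces to $\mathcal E(c)$. Lemma 3 and the implicit function theorem give a continuous function $c(\epsilon,\boldsymbol\alpha,\vartheta)$, equal to $c^*$ at $(0,\mathbf 1,1)$, for which the value of (26) is $(P_{12},G_0,K_0)$. Use this $c$ and define

$$\Lambda=\begin{pmatrix}\Theta&0\\ q^\top\Theta&\tau\end{pmatrix},\qquad\epsilon'=d/\tau .$$

We then have $p=P_{12}$, $\Theta(\bar g+q)=\tau G_0$ and $\Theta K_0\Theta=\tau K$. Multiplying out the block matrices gives (c). Item (b) holds by continuity if $\bar\epsilon$ and $\delta_0$ are small.

For $\epsilon>0$ all the $\hat H_j$ are positive definite, so $d>0$ and $\epsilon'>0$. By (c), the $(3,3)$ entry of $\hat H_{12}^{-1}$ is $1/(\tau\epsilon')$. The first formula in (15) then gives the first equation in (18), with

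$$\Gamma=\sum_{j=0}^{11}\frac{(a_{j+1}-a_j)^2-\alpha_ja_j^2}{-\hat g_j^\top\hat s_j}.$$

By (17) and continuity, $\Gamma\in[6,7]$ if $\bar\epsilon$ and $\delta_0$ are small. Finally, (c) gives $\det\hat H_{12}=\vartheta^2\epsilon'\det K_0/\tau$, while (15) gives $\det\hat H_{12}=\alpha_0\cdots\alpha_{11}\,\epsilon\det K_0$. This is the second equation in (18). $\square$

**Proof of Lemma 5.** The chord slopes are strictly increasing, so we can complete the data with an admissible first derivative and a positive second derivative at every point. Consider consecutive points $w_0<w_1$, with first derivatives $d_0,d_1$ and chord slope $s\in(d_0,d_1)$. We need a positive smooth function $\phi''$ on $[w_0,w_1]$, equal to the prescribed constants near the endpoints, with

$$\int_{w_0}^{w_1}\phi''(w)\,dw=d_1-d_0,\qquad\int_{w_0}^{w_1}\frac{w_1-w}{w_1-w_0}\,\phi''(w)\,dw=s-d_0 .$$

The right-hand sides form a point of the open cone $\{(A,B):0<B<A\}$. Every point of this cone is the pair of integrals of a nonnegative smooth bump supported in $(w_0,w_1)$, since we can choose the mass and the center of the bump.

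Take a positive smooth function with the required values near the endpoints, and with integrals so small that the remaining pair is still in the cone. Add the corresponding bump. Doing this on every interval, extending by constants outside, and integrating twice gives $\phi$. $\square$
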